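# Consistent Submodular Maximization with Foresight and Extra Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable solution of $k$ elements cannot track the optimum of a monotone submodular function, even when the whole stream is known and computation is unlimited. Balkanski et al. showed that the best ratios are $3/4$ for deterministic algorithms and $\xi^\star\approx0.7942$ for randomized ones. We ask how far these barriers move if the algorithm may hold more elements, and change more of them, while the benchmark stays the best $k$-set.

No constant blow-up removes the loss, even if $0.99k$ elements may be swapped at every step. Fix $\gamma\in[0,1)$, let $\theta\in(0,1]$ solve $\theta(1-\ln\theta)=1-\gamma$, and put $L=\ln(1/\varepsilon)$. As $k\to\infty$, a $(1-\varepsilon)$-approximation with $\gamma k+o(k)$ swaps per step needs a blow-up of at least $\theta L-O(1)$, even with foresight and randomization and even for coverage functions. For deterministic algorithms with foresight and small $\varepsilon$, the optimal blow-up is $L+O(1)$ if $\gamma=0$, and $\theta L+\Theta(\log L)$ if $\gamma>0$.

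For randomized algorithms with constant recourse whose size is bounded in expectation, we determine the exact threshold for every blow-up of at least one. The constant $\xi^\star$ is the first point of this curve. We also determine the exact curve without foresight, where general monotone submodular functions require a blow-up of about $1/(2\varepsilon)$.

## 1 Introduction

In consistent submodular maximization, elements arrive one by one, and an algorithm keeps a valuable set while changing it only slightly after each arrival [DFL+24, DFL+25, FZT26]. Balkanski et al. [BDF+26] isolated the cost of this stability requirement by revealing the stream in advance and lifting all limits on computation. They proved that a constant fraction of the optimum is still lost, and they determined that fraction.

Their thresholds are tight, so any improvement needs another resource. Space is the natural candidate, and their hard instances suggest that little of it should be needed. The deterministic instance forces a move from the $k$ rows of a grid to its $k$ columns, which is harmless if both fit in the solution. The randomized instance has only $3k+2$ elements in total. This raises the following question.

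> *Does a constant factor of extra space make stability free? If not, how much space does a given accuracy require?*

We show that the answer to the first question is negative for every recourse budget that falls a constant fraction short of replacing a whole $k$-set. We answer the second with matching bounds.

### 1.1 The Model

Let $f:2^X\to\mathbb R_{\ge0}$ be monotone and submodular, and write $f(A\mid S)=f(A\cup S)-f(S)$. We assume $f(\varnothing)=0$, since adding a nonnegative constant preserves our guarantees. Let $X_t$ be the set of the first $t$ arrivals, and let $\mathrm{OPT}_t$ be a best subset of $X_t$ with at most $k$ elements.

An algorithm outputs sets $\mathrm{ALG}_t\subseteq X_t$, starting from $\mathrm{ALG}_0=\varnothing$. A *clairvoyant* algorithm knows $f$ and the stream in advance. A *non-clairvoyant* algorithm knows only the restriction of $f$ to $X_t$. Computation is unrestricted. We measure three quantities.

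- **Approximation.** The algorithm is an $\alpha$-approximation if $\mathbb E f(\mathrm{ALG}_t)\ge\alpha f(\mathrm{OPT}_t)$ for every instance and every fixed $t$.
- **Consistency.** It is $C$-consistent if $|\mathrm{ALG}_t\triangle\mathrm{ALG}_{t-1}|\le C$ always holds. It is *consistent* if $C$ is independent of $k$ and the instance. It has *recourse rate* $\gamma$ if $C\le2\gamma k+o(k)$, which allows about $\gamma k$ swaps per step.
- **Size.** It has *size* $\beta$ if $|\mathrm{ALG}_t|\le\beta k$ always holds. It has *expected size* $\beta$ if $\mathbb E|\mathrm{ALG}_t|\le\beta k$ for every $t$.

Guarantees are required for all $k$, and $o(\cdot)$ refers to $k\to\infty$ with all other parameters fixed. The consistent algorithms of [BDF+26] have size $1$ and rate $0$. At rate $1$, one can output $\mathrm{OPT}_t$ at every step.

Throughout, $\varepsilon\in(0,1)$, $L=\ln(1/\varepsilon)$, and $\gamma\in[0,1)$. Hidden constants may depend on $\gamma$. We let $\theta=\theta(\gamma)$ be the unique solution in $(0,1]$ of $\theta(1-\ln\theta)=1-\gamma$. For example, $\theta(0)=1$ and $\theta(1/2)\approx0.187$. Differentiating in $r$ shows that

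$$1-r\le\gamma+\theta\ln(1/r)\quad\text{for }0<r\le1,\qquad\text{with equality at }r=\theta.\tag{1}$$

### 1.2 Results and Techniques

| Setting | Randomized, expected size | Deterministic, size |
|---|---|---|
| Clairvoyant, constant recourse | $B(\varepsilon)\in[L-2,\,L]$ | between $L-2$ and $L+20$ |
| Clairvoyant, rate $\gamma\in(0,1)$ | between $\theta L-O(1)$ and $\theta L+O(\log L)$ | $\theta L+\Theta(\log L)$ |
| Non-clairvoyant, constant recourse | $B^\circ(\varepsilon)\sim1/(2\varepsilon)$ | not studied here |

*Table 1: The size needed for ratio $1-\varepsilon$, for small $\varepsilon$. The exact thresholds $B$ and $B^\circ$ are attained up to an arbitrarily small loss in the ratio.*

Call a sequence $0=w_0<w_1<\dots<w_m=1$ a *ladder*, and define

$$c(v,w)=1-\frac{(1-\varepsilon)v+\varepsilon}{w},\qquad B(\varepsilon)=\sup_{\text{ladders}}\ \sum_{j=1}^mc(w_{j-1},w_j),\qquad B^\circ(\varepsilon)=\sum_{j\ge1}(1-j\varepsilon)^+ .$$

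**Main Result 1 (Exact randomized thresholds; see Theorems 2, 4 and 8).** *Let $\beta\ge1$. If $\beta<B(\varepsilon)$, no clairvoyant algorithm with rate $0$ and expected size $\beta$ is a $(1-\varepsilon)$-approximation, even for coverage functions. If $\beta\ge B(\varepsilon)$, consistent clairvoyant algorithms of expected size $\beta$ achieve every ratio below $1-\varepsilon$. For non-clairvoyant algorithms and general monotone submodular functions, the same statements hold with $B^\circ$ in place of $B$.*

The impossibility result extends the three-group instance of [BDF+26] to arbitrarily many groups. At size $1$, additional groups do not help the adversary. At larger sizes they do, and no bounded number of groups is enough.

The algorithm must control the value of a union of several optimal sets, which may overlap. We compute target values backward in time, and then sweep forward, adding an optimal set whenever the current value misses its target. The targets ensure that each addition pays for its space and that no gain is counted twice.

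**Main Result 2 (Tight tradeoff between space and recourse; see Corollary 3 and Theorems 9 and 10).** *Every clairvoyant $(1-\varepsilon)$-approximation with rate $\gamma\in[0,1)$ has expected size at least $\theta L-O(1)$. As $\varepsilon\to0$, the optimal size for deterministic clairvoyant algorithms is $L+O(1)$ if $\gamma=0$, and $\theta L+\Theta(\log L)$ if $\gamma\in(0,1)$. The lower bounds hold for coverage functions. The algorithms are $(2\gamma k+O(L^2))$-consistent.*

For the $\log L$ lower bound, we place high-dimensional grids along the ladder. To cover a grid, a deterministic algorithm must either take too much of the groups that meet it, or keep old groups when it needs their space for new ones.

For the upper bound, we track how much a second $k$-set can add to the current optimum. While the pool of old elements is fixed, this quantity is nonincreasing up to a factor of two. Its logarithm pays for all the loading that the recourse budget cannot absorb.

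**Discussion.** Offline, the greedy algorithm reaches ratio $1-\varepsilon$ with $\lceil kL\rceil$ elements [NWF78]. Under constant recourse, an algorithm with unlimited computation and full foresight needs this many elements too, up to about $2k$. Extra space also makes foresight far more valuable. At size $1$, foresight improves the randomized ratio from $2/3$ to about $0.794$. At large expected size $\beta$, it reduces the loss from $\Theta(1/\beta)$ to $\Theta(e^{-\beta})$.

**Open Problems.** Our algorithm at the threshold $B(\varepsilon)$ bounds its size only in expectation. For $\beta>1$, we do not know whether the same threshold holds when every realization must obey the bound. We also do not know whether randomization removes the $\log L$ term at positive rates.

### 1.3 Related Work

**Consistency with Foresight.** The closest work is [BDF+26]. Our ladders and grids build on its two hard instances, and Lemma 6 is an affine version of its interval-selection bound. We also follow its principle of changing plans during a stretch in which little happens.

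Aggarwal [Agg26] obtains ratio $1-1/e-\varepsilon$ at size $1$, with constant recourse, polynomially many queries and short lookahead. His greedy rule serves the latest prefix that is still behind its target. Lemma 12 uses this idea. Running his rule for more steps already suggests that size about $L$ suffices at rate $0$. Neither paper treats sizes above $1$.

**Consistency without Foresight.** Dütting et al. introduced the model [DFL+24]. The randomized threshold $2/3$ and the checkpoint reduction that we adapt are from [DFL+25]. Fu, Zhang and Tao [FZT26] showed that the threshold is $2-\sqrt2$ with polynomially many queries. Theorem 8 extends the value $2/3$ to all sizes. It uses the final-arrival scheme of [DFL+25], and a blockwise form of the greedy value and residual bounds of [FZT26].

**Extra Resources.** Comparing an online algorithm with a benchmark that has less space goes back to paging [ST85]. Gupta and Levin [GL20] study submodular cover with bounded recourse, where the solution must attain the full value of a changing function. Our benchmark is instead the best $k$-set, and recourse is bounded at every step.

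## 2 The Tight Randomized Bounds

### 2.1 The Impossibility Result for Randomized Algorithms

Our coverage instances are weighted. To remove the weights, round each to a rational within a factor $1+1/k$, rescale, and replace items by unit-weight copies. This changes every ratio by a factor $1+o(1)$, which the proofs allow.

**Lemma 1.** *An algorithm with expected size $\beta$ and rate $\gamma$ holds, in expectation, at most $(\beta+\gamma(m-1)+o(1))k$ distinct elements during any $m$ consecutive times, for fixed $m$.*

*Proof.* Let the solutions be $S_1,\dots,S_m$. Each element of their union contributes at least $2$ to $|S_1|+|S_m|+\sum_{j<m}|S_j\triangle S_{j+1}|$, once for its first appearance and once for its last. ∎

**The ladder instance.** Fix weights $g_1,\dots,g_m>0$. For each $j$, a group $A_j$ consists of $k$ sets, each covering its own private item of weight $g_j/k$. All groups arrive first. Then sets $r_1,\dots,r_{m-1}$ arrive, where $r_j$ covers all private items of $A_j$. *Stage $j$* is the time at which the groups and $r_1,\dots,r_{j-1}$ have arrived. The $m$ stages are consecutive times.

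**Theorem 2.** *If a clairvoyant algorithm with rate $\gamma$ and expected size $\beta$ is a $(1-\varepsilon)$-approximation for coverage functions, then every ladder satisfies*

$$\beta\ge\sum_{j=1}^mc(w_{j-1},w_j)-\gamma(m-1).$$

*In particular, $\beta\ge B(\varepsilon)$ at rate $0$.*

*Proof.* Use the ladder instance with $g_i=1/w_i$. Let $x_i$ be the expected fraction of $A_i$ that is held in at least one stage. Lemma 1 gives $\sum_ix_i\le\beta+\gamma(m-1)+o(1)$.

At stage $j$, the benchmark can take $r_1,\dots,r_{j-1}$ and $k-j+1$ sets of $A_j$. Therefore

$$\sum_{i<j}g_i+\sum_{i\ge j}x_ig_i\ \ge\ (1-\varepsilon)\sum_{i\le j}g_i-o(1).$$

Multiply by $w_j-w_{j-1}$ and sum over $j$. Since $g_iw_i=1$, we obtain

$$\sum_ig_i(1-w_i)+\sum_ix_i\ \ge\ (1-\varepsilon)\sum_ig_i(1-w_{i-1})-o(1).$$

This rearranges to $\sum_ix_i\ge\sum_ic(w_{i-1},w_i)-o(1)$. Let $k\to\infty$. ∎

**Corollary 3.** *We have $L-2\le B(\varepsilon)\le L$. For $\gamma\in(0,1)$, every algorithm as in Theorem 2 has $\beta\ge\theta L-1/(1-\theta)$.*

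*Proof.* Put $\bar w=(1-\varepsilon)w+\varepsilon\ge w$. Then $c(v,w)\le1-\bar v/\bar w\le\ln(\bar w/\bar v)$. These bounds telescope along a ladder to $L$.

Both lower bounds use $c(v,w)\ge1-v/w-\varepsilon/w$. First take $m=\lfloor\varepsilon^{-1/2}\rfloor$ and $w_j=\frac{j(j+1)}{m(m+1)}$. The harmonic numbers satisfy $H_n\ge\ln n+1/2$, so

$$B(\varepsilon)\ge\sum_{j=1}^m\frac2{j+1}-\varepsilon m^2\ge2\ln(m+1)-2\ge L-2.$$

For $\gamma>0$, take $m=\lceil L/\ln(1/\theta)\rceil$ and $w_j=\theta^{m-j}$ for $j\ge1$. Then $\varepsilon\sum_j1/w_j\le1/(1-\theta)$, and Theorem 2 gives $\beta\ge m(1-\theta-\gamma)-1/(1-\theta)$. Finally, $1-\theta-\gamma=\theta\ln(1/\theta)$. ∎

With the interval lengths $1/w_j$, Lemma 4 of [BDF+26] says precisely that $B(1-\xi^\star)=1$, and that a ladder with $m=3$ attains this value.

### 2.2 The Matching Randomized Algorithm

**Theorem 4.** *Let $\beta\ge\max\{1,B(\varepsilon)\}$ and $\delta>0$. There is a consistent clairvoyant $(1-\varepsilon-\delta)$-approximation of expected size $\beta$ for all monotone submodular functions.*

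As in [BDF+26], we work with one part of the stream at a time. A *window instance* consists of a set $V$ of old elements, a budget $k$, and nested sets of later arrivals $\varnothing=R_0\subseteq R_1\subseteq\cdots$, indexed by finitely many *stages*. Let $O_j$ maximize $f(O\cup R_j)$ over $O\subseteq V$ with $|O|\le k$, and let $P_j$ be the maximum. The values $P_j$ are nondecreasing. By submodularity, a gain at one stage is also a gain at all earlier stages:

$$f(T\mid S\cup R_i)\ge f(T\mid S\cup R_j)\qquad(i\le j).\tag{2}$$

A random set $S\subseteq V$ is *$\alpha$-robust* if $\mathbb Ef(S\cup R_j)\ge\alpha P_j$ for all $j$. The next lemma adapts the checkpoint reduction of [DFL+25]. We prove it in Appendix A.1.

**Lemma 5.** *Let $\beta\ge1$, $\alpha\in[0,1]$ and $\delta>0$. If every window instance has an $\alpha$-robust set with $\mathbb E|S|\le\beta k+1$, then there is a consistent clairvoyant $(\alpha-\delta)$-approximation of expected size $\beta$. If $|S|\le\beta k+1$ always holds, the algorithm has size $\beta$. If the law of $S$ depends only on $k$ and on $f$ restricted to $V$, the algorithm is non-clairvoyant.*

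For the rest of this subsection, renumber the stages as $1,\dots,n$. Fix positive probabilities $p_1,\dots,p_n$, and put $W_j=\sum_{i\le j}p_i$. *Targets* are nondecreasing numbers $\lambda_j$ with $0\le\lambda_j\le P_j$. Define

$$M_j=W_j(P_j-\lambda_j)+\sum_{i>j}p_i(P_j-\lambda_i)^+ .$$

This is the gain that we will credit to adding $O_j$. In the language of [BDF+26], it is the expected surviving length of the interval $[\lambda_j,P_j]$.

**Lemma 6.** *If $M_j\le\mu$ for all $j$, then $\sum_jp_j\lambda_j\ge(1-\varepsilon)\sum_jp_jP_j-\mu B(\varepsilon)$.*

*Proof.* Set $\Phi_0=0$ and

$$\Phi_j=\max\Big\{\Phi_{j-1},\ \max_{0\le i<j}\big(\Phi_i+c(W_i,W_j)\big)\Big\}.$$

Then $\Phi_n$ is a sum of terms $c(v,w)$ over nonoverlapping intervals $[v,w]\subseteq[0,1]$. Enlarging an interval increases its term, so we may enlarge the intervals until they form a ladder. If there are no intervals, then $\Phi_n=0\le c(0,1)$. In both cases $\Phi_n\le B(\varepsilon)$.

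For $x>0$, let $a=a(x)$ count the stages with $P_j<x$, and let $b=b(x)$ count those with $\lambda_j<x$. Then $a\le b$, and $\lambda_j<x\le P_j$ holds exactly when $a<j\le b$. Moreover $M_j=\int_{\lambda_j}^{P_j}W_{b(x)}\,dx$. Hence

$$\mu B(\varepsilon)\ \ge\ \sum_j(\Phi_j-\Phi_{j-1})M_j=\int_0^\infty W_b\,(\Phi_b-\Phi_a)\,dx.$$

If $a<b$, the integrand is at least $W_b\,c(W_a,W_b)=(1-\varepsilon)(1-W_a)-(1-W_b)$. If $a=b$, this last expression is nonpositive, so it is again a lower bound. The claim follows from $\int_0^\infty(1-W_a)\,dx=\sum_jp_jP_j$ and $\int_0^\infty(1-W_b)\,dx=\sum_jp_j\lambda_j$. ∎

**Lemma 7.** *Every window instance has a $(1-\varepsilon)$-robust set with $\mathbb E|S|\le B(\varepsilon)k$.*

*Proof.* Suppose not. Separation in finite dimension gives nonnegative $p_1,\dots,p_n,\mu$ such that every $S\subseteq V$ satisfies

$$\sum_jp_jf(S\cup R_j)-\mu|S|/k\ <\ (1-\varepsilon)\sum_jp_jP_j-\mu B(\varepsilon).\tag{3}$$

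These are finitely many strict inequalities. We may therefore assume that all the multipliers are positive and that $\sum_jp_j=1$. We construct a set that violates (3).

*The targets.* For $j=n,n-1,\dots,1$, let $\lambda_j$ be the least value in $[0,P_j]$ for which $M_j\le\mu$. For $j=n$, the value $P_n$ is feasible. For $j<n$, the value $\min\{P_j,\lambda_{j+1}\}$ is feasible, because it gives

$$M_j=W_{j+1}(P_j-\lambda_{j+1})^++\sum_{i>j+1}p_i(P_j-\lambda_i)^+\le M_{j+1}\le\mu.$$

So the targets are well defined and nondecreasing. By minimality, $M_j=\mu$ whenever $\lambda_j>0$.

*The sweep.* Start with $S=\varnothing$. For $j=1,\dots,n$, add $O_j$ to $S$ if $f(S\cup R_j)<\lambda_j$. Let $J$ be the set of stages at which this happens. Each $j\in J$ has $\lambda_j>0$, and hence $M_j=\mu$. We claim that the final set satisfies, for every $i$,

$$f(S\cup R_i)\ \ge\ \lambda_i+\sum_{j\in J,\ j\le i}(P_j-\lambda_i)^++\sum_{j\in J,\ j>i}(P_j-\lambda_j).\tag{4}$$

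Suppose $j'<j\le i$ and $j',j\in J$. Just before step $j$, the value at stage $j$ was at least $P_{j'}$, so $P_{j'}<\lambda_j\le\lambda_i$. Thus only the last index $j$ in the first sum can contribute. After step $i$, the value at stage $i$ is at least $\lambda_i$, and it is at least $P_j$ for that last index, if there is one. This gives the first two terms of (4).

An addition at a step $j>i$ gains at least $P_j-\lambda_j$ at stage $j$. By (2), it gains at least as much at stage $i$. This proves (4).

Average (4) with the weights $p_i$. The terms belonging to a given $j\in J$ sum to $M_j=\mu$, so

$$\sum_ip_if(S\cup R_i)\ge\sum_ip_i\lambda_i+\mu|J|.$$

Since $|S|\le k|J|$, Lemma 6 now contradicts (3). ∎

Lemmas 5 and 7 prove Theorem 4.

### 2.3 The Threshold without Foresight

**Theorem 8.** *Let $\beta\ge1$. If $\beta<B^\circ(\varepsilon)$, no non-clairvoyant algorithm with rate $0$ and expected size $\beta$ is a $(1-\varepsilon)$-approximation for all monotone submodular functions. If $\beta\ge B^\circ(\varepsilon)$, then for every $\delta>0$ there is a consistent randomized non-clairvoyant $(1-\varepsilon-\delta)$-approximation of size $\beta$.*

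Note that $B^\circ(1/3)=1$, in agreement with [DFL+25]. The algorithm repeatedly adds the $k$-set of largest marginal value, and stops after a random number of rounds. Whatever the future is, the shortfalls of the successive sets sum to at most the optimum. The proof is in Appendix A.2.

## 3 The Tight Deterministic Bound

### 3.1 Impossibility for Deterministic Algorithms

**Theorem 9.** *For every $\gamma\in(0,1)$ there are $\eta,\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$, every deterministic clairvoyant $(1-\varepsilon)$-approximation for coverage functions with rate $\gamma$ has size at least $\theta L+\eta\ln L$.*

*Proof sketch.* On the ladder instance with $g_j=\theta^j$, an algorithm of size close to $\theta L$ must use a fraction close to $1-\theta$ of most groups. We form $\Theta(\log L)$ blocks of groups, with geometrically growing lengths. Each block gets a grid with one axis per group, and each group partitions the grid along its axis.

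At the last stage of a block, its grid must be covered almost entirely. One way to do this is to exceed the fraction $1-\theta$ within the block, at a constant extra cost in size. If this happens in every block, the total cost is $\Omega(\log L)$. The other way is to keep most of what was taken from the block until the block ends. This delays the loading of later groups, and doing it even once costs $\Omega(\sqrt L)$. Appendix B.1 gives the full proof.

### 3.2 Framework for Deterministic Algorithms: Residual Levels

**Theorem 10.** *Let $\varepsilon\le1/10$ and $\gamma\in[0,1)$. There is a deterministic clairvoyant $(1-\varepsilon)$-approximation for monotone submodular functions that is $(2\gamma k+O(L^2))$-consistent and has size $\theta L+O(\log L)$. For $\gamma=0$, its size is at most $L+20$.*

Fix a window instance, with stages starting at $0$. Define the *deficit* of a set and the *residual* of a stage by

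$$D_t(S)=P_t-f(S\cup R_t),\qquad\rho_t=\max_{O\subseteq V,\ |O|\le k}f(O\mid O_t\cup R_t).$$

**Lemma 11.** *For $s\le t$, we have $\rho_s\le P_0$, $\ D_t(O_s)\le\rho_s$, and $\rho_t\le2\rho_s$.*

*Proof.* The first bound follows from submodularity. By (2), any subset of $V$ with at most $k$ elements adds at most $\rho_s$ to $O_s\cup R_t$. Applying this to $O_t$ gives the second bound. Applying it to $O_t$ and to a set $O$ that attains $\rho_t$ gives

$$P_t+\rho_t=f(O_t\cup O\cup R_t)\le f(O_s\cup R_t)+2\rho_s\le P_t+2\rho_s.\qquad∎$$

Put $\sigma_t=\max\{\varepsilon P_0,\ \min_{s\le t}\rho_s\}$, and call $y_t=\ln(P_0/\sigma_t)$ the *level* of stage $t$. Levels are nondecreasing and lie in $[0,L]$.

A *core* for an interval of stages is a set $S\subseteq V$ whose deficit is at most $\varepsilon P_0$ throughout the interval. If $P_0=0$, we set all levels to $0$ and use the empty core.

**Lemma 12.** *An interval $[a,b]$ of $n$ stages, with $\Delta=y_b-y_a$, has a core with at most*

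$$n+k\big(4+\min\{\Delta,\ \theta\Delta+\gamma n\}\big)$$

*elements.*

*Proof.* Assume $P_0>0$, and consider only stages in $[a,b]$. Start with $S=O_a$. By Lemma 11, all deficits are at most $\rho_a\le2\sigma_a$.

*Reducing the deficits to $\sigma_b$.* While the largest deficit $\tau$ exceeds $\sigma_b$, perform the following phase.

Let $t$ be the last stage with deficit $\tau$. Order $O_t$ greedily for the function $f(\cdot\mid S\cup R_t)$, padding with null elements to length $k$. The marginal values are nonincreasing and sum to at least $\tau$. By (2), after the first $i$ elements are added, every stage up to $t$ has deficit at most $\tau(1-i/k)$.

Let $\tau_i$ be the maximum of $\sigma_b$ and the deficits of the stages after $t$ at that moment. The numbers $\tau_i$ are nonincreasing, and $\tau_0<\tau$. End the phase at the first $i$ with $\tau(1-i/k)\le\tau_i$. Then $1\le i\le k$ and $\tau(1-(i-1)/k)>\tau_{i-1}\ge\tau_i$. With $r=\tau_i/\tau$, this gives

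$$i<1+k(1-r).$$

All deficits are now at most $\tau_i$. If $\tau_i=\sigma_b$, the loop ends. Otherwise $\tau_i$ is the new largest deficit, and it is attained after $t$.

So there are at most $n$ phases, and the product of their ratios $r$ is at least $\sigma_b/(2\sigma_a)=e^{-\Delta}/2$. Bound each $1-r$ either by $\ln(1/r)$ or by (1). The phases then add at most $n+k(\ln2+\min\{\Delta,\theta\Delta+\gamma n\})$ elements.

*Removing the remaining deficits.* If $\sigma_b=\varepsilon P_0$, or if no deficit is positive, we are done. Otherwise $\rho_t\ge\sigma_b$ for all $t\le b$. Let $t$ be the last stage with positive deficit. Add $O_t$ together with a set that attains $\rho_t$. The deficit at $t$ falls to at most $-\rho_t$, so it drops by at least $\sigma_b$. By (2), so do all earlier deficits, and none remains positive.

The first and last steps use at most $3k$ elements, and $3+\ln2<4$. ∎

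**Scheduling.** We cut time into segments according to the level, and load the core of each segment as late as the recourse budget permits. Elapsed time pays for the term $\gamma n$ in Lemma 12, and the terms $\theta\Delta$ sum to at most $\theta L$. Each segment costs a further constant. We need only $O(\log L)$ segments per window, because they may span many levels when the level is far from both $0$ and $L$. Appendix B.2 gives the schedule and proves Theorem 10.

## AI Disclosure

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A Proofs for the Tight Randomized Bounds

### A.1 From Robust Sets to Consistency: Proof of Lemma 5

Fix an integer $h\ge6$. If $k<h^2$, output $\mathrm{OPT}_t$ at every step. Otherwise set

$$d=\lfloor k/h^2\rfloor,\qquad b=hd\le k/h,\qquad k'=\lfloor(1-5/h)k\rfloor .$$

We use robust sets for the budget $k'$. Their expected size is at most $\beta k'+1\le\beta k$.

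**Bounding every sample.** Split each outcome $S$ into $\max\{1,\lceil|S|/(hk)\rceil\}$ pieces with at most $hk$ elements each. Give every piece the probability of $S$, and normalize. The normalizing factor lies in $[1,1+\beta/h]$, so the size bounds are preserved. By subadditivity, the values $f(\text{piece}\cup R_j)$ sum to at least $f(S\cup R_j)$. The new random set is therefore $\alpha/(1+\beta/h)$-robust.

**The algorithm.** At time $ib$, sample such a set $S_i$ for $V=X_{ib}$ and the prefixes of the next $2b$ arrivals. Put $S_{-1}=S_0=\varnothing$. Divide the times $(ib,(i+1)b]$ into $h$ parts of length $d$, and choose one part uniformly and independently of the samples. During that part, first delete $S_{i-1}$ and then insert $S_i$, spreading the operations evenly. Output the current set together with the last $2b$ arrivals. This makes $O(hk/d)=O(h^3)$ changes per step.

**Value.** A fixed time lies outside the chosen part with probability $1-1/h$. In that case the output contains a complete sample and all arrivals since its checkpoint. The corresponding benchmark $P_j$ is at least the value of the best $k'$-subset of $\mathrm{OPT}_t$, which is at least $(k'/k)f(\mathrm{OPT}_t)$. The ratio is thus at least

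$$\Big(1-\frac1h\Big)\frac{k'}k\cdot\frac{\alpha}{1+\beta/h},$$

which exceeds $\alpha-\delta$ for large $h$.

**Size.** During a transition, the current set is contained in $S_{i-1}$ or in $S_i$. So the expected size of the output is at most $(1+1/h)(\beta k'+1)+2k/h\le\beta k$. If every sample has at most $\beta k'+1$ elements, the bound $\beta k$ holds in every realization.

The construction uses the future only through the laws of the samples. ∎

### A.2 The Threshold without Foresight: Proof of Theorem 8

Put $N=\lfloor1/\varepsilon\rfloor$, so that $B^\circ(\varepsilon)=N-\varepsilon N(N+1)/2$.

**Impossibility.** Let $q=\frac2{N(N+1)}$ and $d_n=q(N-n)^+$, so that $\sum_{n\ge0}d_n=1$. Fix $m$ and an index $i^*\in[m]$. For $Z\subseteq[m]$ and one further element $r$, define

$$g(Z)=\sum_{n<|Z|}d_n,\qquad g(Z\cup\{r\})=\begin{cases}1&\text{if }i^*\in Z,\\ 1-d_{|Z|}&\text{otherwise.}\end{cases}$$

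The first branch is monotone and submodular, because $d_n$ is nonnegative and nonincreasing. For the second branch, write $n=|Z\setminus\{i^*\}|$. The marginal value of $i^*$ is $d_n$. The marginal value of any other index is $q$ if $i^*\notin Z$ and $n<N$, and is $0$ otherwise. The marginal value of $r$ is $\sum_{j>n}d_j$, whether or not $i^*\in Z$. All of these are nonnegative and nonincreasing in $Z$. Hence $g$ is monotone and submodular.

Replace each index $i$ by a group $A_i$ of $k$ elements. Choose an independent uniform representative from each group, and let $Z(S)$ be the set of indices whose representative lies in $S$. Then

$$f(S)=\mathbb E\,g\big(Z(S)\cup(S\cap\{r\})\big)$$

is an average of monotone submodular functions.

The groups arrive first, and $r$ arrives last. Until then, the algorithm's view does not depend on $i^*$. So for some $i^*$, it holds at most $\beta k/m$ elements of $A_{i^*}$ in expectation just before the last step, and at most $\beta k/m+o(k)$ after it.

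Since $qN\le1$, we have $g(Z\cup\{r\})\le1-q(N-|Z|)+\mathbf 1[i^*\in Z]$. The final expected value is therefore at most $1-q(N-\beta)+\beta/m+o(1)$. The element $r$ together with $k-1$ elements of $A_{i^*}$ has value at least $1-1/k$. Letting $k\to\infty$ and then $m\to\infty$ gives $\varepsilon\ge q(N-\beta)$, that is, $\beta\ge B^\circ(\varepsilon)$.

**The algorithm.** Let $S_0=\varnothing$. Obtain $S_{n+1}$ from $S_n$ by adding a subset of $V$ with at most $k$ elements and largest marginal value.

Fix any future set $R$ with benchmark $P$, and put $u_n=(P-f(S_n\cup R))^+$. Submodularity gives $u_n\le f(S_{n+1})-f(S_n)$. If $n$ is the last index in $\{0,\dots,N\}$ with $u_n>0$, then

$$\sum_{j=0}^Nu_j\le f(S_n)+\big(P-f(S_n)\big)=P.$$

If there is no such index, the sum is zero.

Choose $\nu\in\{0,\dots,N\}$ with $\Pr[\nu\ge j]=(1-j\varepsilon)^+$. Every value has probability at most $\varepsilon$, so $\mathbb Eu_\nu\le\varepsilon P$. Also $\mathbb E|S_\nu|\le k\,\mathbb E\nu=B^\circ(\varepsilon)k$.

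Among all distributions with given inclusion probabilities, the one supported on a chain minimizes the expectation of every submodular function [Lov83]. We may therefore replace $S_\nu$ by any random set with the same inclusion probabilities. The cardinality polytope is integral, so there is such a set that always has at most $\lceil B^\circ(\varepsilon)k\rceil$ elements. Lemma 5 completes the proof. ∎

## B Proofs for the Tight Deterministic Bound

### B.1 Impossibility: Proof of Theorem 9

Put $\ell=\ln(1/\theta)$, $m=\lfloor L/\ell\rfloor$ and $K=\lceil3/\gamma\rceil$. Then

$$\varepsilon\le\theta^m,\qquad(1-\theta-\gamma)m=\theta\ell m\ge\theta L-1.\tag{5}$$

**The instance.** Start from the ladder instance with $g_j=\theta^j$. The *blocks* are the integer intervals $(a,Ka]$ with $a=\lceil\sqrt m\rceil K^s$ for some integer $s\ge0$, and $Ka<m$. They are disjoint, and there are $\Omega(\log m)$ of them when $m$ is large.

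For each block $I=(a,b]$, add a grid $[k]^I$ of new items, with total weight $\theta^{2a}$ spread uniformly. For $j\in I$, the $i$-th set of $A_j$ also covers the grid items whose $j$-th coordinate is $i$. The set $r_b$ also covers the whole grid. The total weight $T$ of all items is $O(1)$.

**The constraints.** Fix a deterministic $(1-\varepsilon)$-approximation with size $\beta$ and rate $\gamma$. Let $h_{i,j}$ be the fraction of $A_i$ held at stage $j$, and let $x_i$ be the fraction held in at least one stage. The proof involves finitely many such fractions. We pass to a sequence $k\to\infty$ along which they all converge, and work with the limits. Put

$$Y_j=\sum_{i=j}^m\theta^{i-j}x_i\le\frac1{1-\theta},\qquad e_j=\theta^{-j}\Big(\varepsilon T+\sum_{\text{blocks }(a,b]:\ a\ge j}\theta^{2a}\Big).$$

Summing geometric series and using (5) gives

$$\sum_{j=1}^me_j\le\frac{T+\sum_{a\ge1}\theta^a}{1-\theta}=O(1).$$

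Consider stage $j$, and count only the weight not covered by $r_1,\dots,r_{j-1}$. In the limit, the benchmark covers weight $\theta^j$ of private items, together with the grid of the block containing $j$, if there is one.

The algorithm covers weight at most $\theta^jY_j$ of private items. If $j$ lies in a block $I$, it misses a fraction $\prod_{i\in I}(1-h_{i,j})$ of that block's grid. We grant it the grids of all later blocks. Its loss against the benchmark is at most $\varepsilon T$. Dividing by $\theta^j$ gives

$$Y_j\ge1-e_j\qquad\text{for every }j,\tag{6}$$

$$\theta^{2a-b}\prod_{i\in I}(1-h_{i,b})\le Y_b+e_b=O(1)\qquad\text{for every block }I=(a,b].\tag{7}$$

For $j<m$, define the *excess* $v_j=(Y_j-1)^++e_{j+1}$. With $Y_{m+1}=0$, we have $x_j=Y_j-\theta Y_{j+1}$. So (6) implies

$$x_j\le1-\theta+v_j\qquad(j<m),\tag{8}$$

$$\sum_jx_j\ \ge\ (1-\theta)\sum_jY_j\ \ge\ (1-\theta)\Big(m+\sum_{j<m}v_j\Big)-O(1).\tag{9}$$

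**Case 1: every block has total excess at least $\theta/2$.** Then $\sum_jv_j=\Omega(\log m)$. By Lemma 1, (9) and (5),

$$\beta\ge\sum_jx_j-\gamma m\ge\theta L+\Omega(\log m)-O(1).$$

**Case 2: some block $I=(a,b]$ has total excess below $\theta/2$.** Write $h_i=h_{i,b}$ for $i\in I$. By (8), $h_i\le1-\theta+v_i<1-\theta/2$.

The function $h\mapsto\ln\frac1{1-h}$ is convex, vanishes at $0$, and equals $\ell$ at $1-\theta$. Its derivative is at most $2/\theta$ on $[0,1-\theta/2]$. Therefore

$$\ln\frac1{1-h_i}\le\frac{\ell\,h_i}{1-\theta}+\frac{2v_i}\theta .$$

By (7), the left sides sum over $I$ to at least $(b-2a)\ell-O(1)$. The last terms on the right sum to less than $1$. Hence

$$\sum_{i\in I}h_i\ge(1-\theta)(b-2a)-O(1).$$

For $i>b$, let $x_i'$ be the fraction of $A_i$ held in at least one of the stages $b,\dots,m$. For $j>b$, the derivation of (6) applies equally with $x'$ in place of $x$. Summing as in (9) gives $\sum_{i>b}x_i'\ge(1-\theta)(m-b)-O(1)$.

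Now apply Lemma 1 to the stages $b,\dots,m$:

$$\beta+\gamma(m-b)\ \ge\ \sum_{i\in I}h_i+\sum_{i>b}x_i'\ \ge\ (1-\theta)(m-2a)-O(1).$$

Since $\gamma b\ge3a$ and $a\ge\sqrt m$, this and (5) yield

$$\beta\ge(1-\theta-\gamma)m+\gamma b-2a-O(1)\ge\theta L+\sqrt m-O(1).$$

As $m=\Theta(L)$, both cases give $\beta\ge\theta L+\Omega(\log L)$ for sufficiently small $\varepsilon$. ∎

### B.2 The Schedule: Proof of Theorem 10

Extend the stream indefinitely by elements of value zero. Outputs after the real end of the stream are discarded.

**Windows and rests.** For $i\ge0$, window $i$ has $V=X_{ik}$. Its stages are the times $ik\le t\le(i+2)k$, with later arrivals $X_t\setminus X_{ik}$.

The integer part of the level is nondecreasing and takes at most $L+1$ values. So it is constant on some interval of at least $k/(L+1)$ times inside $((i+1)k,(i+2)k]$. Call one such interval the *rest* of window $i$, and let $T_{i+1}$ be its last time. Put $T_0=0$. Window $i$ is *active* during $(T_i,T_{i+1}]$. This period has at most $2k$ times, and it ends with the rest.

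**Segments.** We divide $[0,L]$ into bands. If $\gamma=0$, there is one band. If $\gamma>0$, we cut at $L/2$, and at $(1+\theta)^j$ and $L-(1+\theta)^j$ for every integer $j\ge0$ with $(1+\theta)^j<L/2$. In the latter case, each band $[p,q]$ has length at most $1+\theta\min\{p,L-q\}$. Assign each cut point to the band on its right.

Split each active period into *segments*. The rest is one segment, and the earlier times are grouped by the band of their level. A window has at most $N$ segments, where $N=O(\log L)$, and $N=2$ if $\gamma=0$. Every segment $[a,b]$, with $\Delta=y_b-y_a$, satisfies

$$\Delta\le\theta\Delta+1+\theta\min\{y_a,\ L-y_b\}.\tag{10}$$

For a rest this holds because $\Delta<1$, and for $\gamma=0$ it holds because $\theta=1$.

Give each segment a core from Lemma 12. The cores of one window have total size at most $Qk$, where $Q=L+4N+2=O(L)$. The core of a rest has at most $6k$ elements.

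**Loading.** Concatenate all cores, in the order of their segments, into one list with repetitions allowed. Let the core of the segment containing time $t$ occupy the positions $(\mathrm{lo}(t),\mathrm{hi}(t)]$. Set

$$\Lambda=\lceil\gamma k+Q(L+1)\rceil,\qquad\pi(t)=\max_{t'\ge t}\big(\mathrm{hi}(t')-\Lambda(t'-t)\big).$$

Let $H_t$ consist of the last $2k$ arrivals and the elements in the positions $(\mathrm{lo}(t),\pi(t)]$. The following bound shows in particular that the maximum exists.

**Size.** We claim that for all $t\le t'$,

$$\mathrm{hi}(t')-\mathrm{lo}(t)-\Lambda(t'-t)\le(\theta L+4N+10)k.\tag{11}$$

First suppose that the same window is active at $t$ and $t'$. Consider the segments from the one containing $t$ to the one containing $t'$.

For the interior segments, use the bound $\theta\Delta+\gamma n$ in Lemma 12. Their lengths sum to at most $t'-t$. For the first and last segments, use the bound $\Delta$ and then (10), with $y_a$ for the first and $L-y_b$ for the last. The initial level, the spans $\Delta$, and the distance from the final level to $L$ sum to at most $L$. The additive terms $n$ sum to at most $2k$. Hence

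$$\mathrm{hi}(t')-\mathrm{lo}(t)\le(\theta L+4N+4)k+\gamma k(t'-t).\tag{12}$$

Next suppose that windows $i<i'$ are active at $t$ and $t'$, and that $t$ is no later than the first time of the rest of window $i$. Then $[t,t')$ contains $i'-i$ complete rests, so $Q(L+1)(t'-t)\ge(i'-i)Qk$. This pays for all cores of the windows $i+1,\dots,i'$. Applying (12) to $t$ and $T_{i+1}$ bounds the left side of (11) by $(\theta L+4N+4)k$.

In the remaining case, $t$ lies in the rest of window $i$ and $t'>T_{i+1}$. One of the first two cases applies to the pair $T_{i+1}+1$ and $t'$, and the core of the rest adds at most $6k$. This proves (11). Consequently,

$$|H_t|\le\beta k,\qquad\text{where }\beta=\theta L+4N+12 .$$

For $\gamma=0$, this is $\beta=L+20$.

**Only arrived elements are used.** Let $i\ge1$ and $t\le ik$. If window $i'\ge i$ is active at $t'$, then the rests of the windows $i-1,\dots,i'-1$ lie between $t$ and $t'$. Thus $\Lambda(t'-t)\ge(i'-i+1)Qk$, which is at least the total size of the cores of the windows $i,\dots,i'$. So $\pi(t)$ does not reach any position of window $i$. Those positions are used only after time $ik$, and their elements lie in $X_{ik}$. The cores of window $0$ are empty. Hence $H_t\subseteq X_t$.

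**Value.** Since $\pi(t)\ge\mathrm{hi}(t)$, the set $H_t$ contains the current core. It also contains all later arrivals of the active window up to time $t$. That window's benchmark at time $t$ is at least $f(\mathrm{OPT}_t)$, and its initial value $P_0$ is at most $f(\mathrm{OPT}_t)$. Therefore $f(H_t)\ge(1-\varepsilon)f(\mathrm{OPT}_t)$.

**Recourse.** The function $\mathrm{lo}$ is nondecreasing, and $\pi(t+1)\le\pi(t)+\Lambda$. So $|H_{t+1}\setminus H_t|\le\Lambda+1$.

Maintain $\mathrm{ALG}_t\supseteq H_t$ by inserting the missing elements. Delete elements outside $H_t$ only as needed to keep at most $\beta k$ elements. Each step then makes at most $\Lambda+1$ insertions, and no more deletions than insertions. The algorithm is thus $2(\Lambda+1)$-consistent, and $2(\Lambda+1)=2\gamma k+O(L^2)$. ∎
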